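# Is the non-recoverable part of a subpopulation shift really non-recoverable?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bayes rule in the target domain is fair, enforcing fairness during training removes one part of a subpopulation shift and leaves another. We ask whether some other method can remove the rest without any target data. For group-aware models with $k$ groups and $m$ labels, the answer depends on whether $k>m$. If $k>m$, one estimator learns the target Bayes rule under *arbitrary* subpopulation shift, at the usual $n^{-1/2}$ rate. It requires only that the groups differ generically, and a small random perturbation of any problem with a fair Bayes rule suffices. If $k\le m$, there are equally generic problems on which every method fails, even with infinite data. We also determine the optimal exponent of the probability of a large error, which is of order $n^{-(k-m)/2}$.

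## 1 Introduction

Training data often misrepresent how common each outcome is in each demographic group. For example, a medical data set may contain too few diagnosed patients from groups with poor access to care. Blum and Stangl [4] observed that a fairness constraint can sometimes undo such a bias. Maity, Mukherjee, Yurochkin and Sun [11] characterized when this happens for risk-based notions of fairness. They split the shift into a recoverable part, which the constraint removes whatever its size, and a non-recoverable part, which is harmless only if it is small enough.

This decomposition describes one algorithm, fair risk minimization (FRM). It leaves open whether the non-recoverable part destroys information, or whether FRM merely fails to use that information.

In this paper, we show that the answer depends on a count. A fair Bayes rule has the same error rates in every group, and it is Pareto optimal in every group. Its error rates therefore lie on all $k$ group Pareto frontiers, and subpopulation shift does not move these frontiers. The frontiers are hypersurfaces in $\mathbb R^m$, so if $k>m$ they should not meet anywhere else by accident. For binary labels, two ROC curves may well cross twice, but three should not. Our main contributions are:

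1. We determine exactly which families of target domains are identifiable in the worst case. For binary labels, no method identifies a larger family than a suitably reweighted FRM (Section 3).
2. We propose *frontier matching* and show that it overcomes every subpopulation shift when $k>m$ and the groups differ generically. The guarantee needs no smoothness or margin condition, and it tolerates an approximately fair Bayes rule (Theorems 4.3 and 4.4).
3. We show that neither the threshold $k>m$ nor the exponent $(k-m)/2$ can be improved (Theorem 4.5).

## 2 Problem setup

We follow the setup of [11]. An example consists of features $X$, a label $Y$, a group $A\in[k]$ and a discriminative attribute $V\in[m]$, where $k,m\ge2$. The main case is $V=Y$, so we call the values of $V$ labels. We call a pair $(a,v)$ a cell.

A model $h=(h_1,\dots,h_k)$ is **group-aware**: it applies a rule $h_a\in\mathcal H$ to group $a$. The class $\mathcal H$ is closed under randomization. The loss $\ell$ takes values in $[0,1]$ and may depend on the cell. The **risk profile** of $h_a$ is

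$$R_a(h_a)=\big\{\mathbb E[\ell(h_a(X),Y)\mid A=a,V=v]\big\}_{v\in[m]}.$$

The set $\mathcal R_a\subset[0,1]^m$ of these profiles is convex, and we assume that it is closed. A model satisfies **conditional risk parity** if $R_a(h_a)$ does not depend on $a$. For binary $V=Y$ and the 0–1 loss, this is equalized odds [7].

**Subpopulation shift** means that the training distribution $\widetilde P$ and the target distribution $P^*$ give the same risk profiles. Their marginals on $(A,V)$ may be unrelated. We assume $P^*(A=a)>0$ for all $a$, and we write $q_a=P^*(V=\cdot\mid A=a)$ for the target **base rates** of group $a$.

**Definition 2.1 (fair Bayes rule).** The Bayes rule is *fair* if one point $r^*$ is the unique minimizer of $\langle q_a,\cdot\rangle$ over $\mathcal R_a$ for every $a$. It is *$\gamma$-fair* if there are minimizers $r_a^*$ and a point $r^*\in[0,1]^m$ with $|r_a^*-r^*|_\infty\le\gamma$ for every $a$.

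The first condition is the fairness assumption of [11, Theorem 4.3], specialized to group-aware models. We measure performance by the excess risk in the target domain,

$$\mathcal E(h)=\sum_aP^*(A=a)\,\langle q_a,R_a(h_a)-r_a^*\rangle .$$

The learner sees independent training samples of fixed size at least $n$ from each cell, and nothing from $P^*$. Let $\widehat R$ denote empirical risks, and let $e_n$ be a deterministic bound on $\mathbb E\sup_{\mathcal H}|\widehat R_{a,v}-R_{a,v}|$ for all cells. We set

$$\delta_n=e_n+\sqrt{\log(km)/n}.$$

For a 0–1 loss class of VC dimension $d$, one can take $e_n=O(\sqrt{d/n})$. All proofs are in Appendix A.

## 3 Limits of enforcing conditional risk parity

We start with what FRM can do given infinite data. FRM minimizes the training risk subject to conditional risk parity, so it solves

$$\min\Big\{\langle\widetilde P_V,r\rangle:\ r\in\textstyle\bigcap_a\mathcal R_a\Big\}.\tag{3.1}$$

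For group-aware models, the normal cone condition of [11, Theorem 4.3] takes the following form. We call $\mathcal R_a$ smooth at $r^*$ if its normal cone there is a ray.

**Proposition 3.1.** *Assume the Bayes rule is fair. If $\widetilde P_V\in\operatorname{conv}\{q_1,\dots,q_k\}$, then $r^*$ is the unique solution of (3.1). If $\widetilde P_V$ lies outside this hull and every $\mathcal R_a$ is smooth at $r^*$, then $r^*$ is not a solution.*

For example, suppose the risk sets are smooth, the target prevalence is at least 20% in every group, and the training prevalence is 10%. Then FRM misses the Bayes rule, however many groups there are.

In the worst case, other methods do little better. Let $\mathcal Q$ be a set of tuples $(q_1,\dots,q_k)$. We call $\mathcal Q$ *identifiable* if the risk sets determine $r^*$ among all problems with a fair Bayes rule and base rates in $\mathcal Q$.

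**Proposition 3.2.** *$\mathcal Q$ is identifiable if and only if the convex hulls of its tuples intersect pairwise. If $m=2$, this holds if and only if FRM, with the labels reweighted to one fixed marginal, recovers $r^*$ for all of these problems.*

The obstruction in the proof is a problem in which all groups have the same risk set. As we shall see, it disappears once there are enough groups and they differ.

## 4 Recovery beyond fair risk minimization

### 4.1 Frontier matching

Suppose the learner knows a compact set $U\subset[0,1]^m$ that contains $r^*$. Suppose it also knows a number $\tau\ge0$ such that every $q_a$ lies in

$$\Delta_\tau=\Big\{q:\ q_v\ge\tau,\ \textstyle\sum_vq_v=1\Big\}.$$

The choices $U=[0,1]^m$ and $\tau=0$ are always valid. A smaller $U$ serves to exclude constant classifiers, which are trivially fair. We describe the frontier of group $a$ by two functions:

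$$\varphi_a(x)=\min_{R\in\mathcal R_a}\max_v\,(R_v-x_v),\qquad \varphi_a^\tau(x)=\max_{q\in\Delta_\tau}\min_{R\in\mathcal R_a}\langle q,R-x\rangle .$$

The first is the signed distance from $x$ to the frontier in the direction $\mathbf 1=(1,\dots,1)$. The second satisfies $\varphi^\tau_a\le\varphi_a$, with equality when $\tau=0$. Neither depends on the cell probabilities.

Let $\widehat\varphi_a$ and $\widehat\varphi_a^\tau$ be their empirical versions. **Frontier matching** computes

$$\widehat x\in\arg\min_{x\in U}\Big\{\max_a\widehat\varphi_a(x)-\min_a\widehat\varphi^\tau_a(x)\Big\},\qquad \widehat h_a\in\arg\min_{g\in\mathcal H}\max_v\big(\widehat R_{a,v}(g)-\widehat x_v\big).\tag{4.1}$$

We assume that the empirical minima over $\mathcal H$ are attained, as they are for the 0–1 loss. FRM looks for the most accurate model among the fair ones, which requires weights for the labels. Frontier matching looks for the fairest model among the efficient ones, which does not.

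### 4.2 Heterogeneity among the groups

To say that the groups differ generically, we let the problem be random. The learner need not know its law. Write

$$\|y\|=\tfrac12\big(\max_vy_v-\min_vy_v\big)=\min_t|y+t\mathbf 1|_\infty .$$

**Definition 4.1 (heterogeneity).** Let $B\ge1$. The groups are *$B$-heterogeneous on $U$* if the following holds for each $a$, conditionally on $r^*$ and $(\mathcal R_b)_{b\ne a}$. For every $x\in U$ with $\|x-r^*\|>0$, the increment $\varphi_a(x)-\varphi_a(r^*)$ has a density bounded by $B/\|x-r^*\|$.

In words, the other groups do not pin down the slope of any chord from $r^*$ along a group's frontier. The condition concerns one point $x$ at a time, and it allows the groups to be dependent.

**Example 4.2 (binary classification).** Let the frontier of each group be a convex error curve (a reflected ROC curve) from $(0,1)$ to $(1,0)$, passing through a fair Bayes profile $r^*$. Assume that no curve is a straight segment on either side of $r^*$. Let $\chi$ be the frontier function of the triangle with vertices $(0,1)$, $r^*$ and $(1,0)$.

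Degrade the curves slightly by replacing $\varphi_a$ with $\varphi_a+\lambda_a(\chi-\varphi_a)$, where the $\lambda_a$ are independent and uniform on $[0,\varepsilon]$, $\varepsilon\le1$. The Bayes profile remains $r^*$.

As a function of $x_1-x_2$, the difference $\chi-\varphi_a$ is nonnegative, concave and not identically zero on each side of $r^*$. It is therefore at least $c\|x-r^*\|$ on any square $U=[u,1-u]^2$ with $u>0$ that contains $r^*$, for some $c>0$. Hence the groups are $B$-heterogeneous on $U$ with $B=\max\{1,1/(c\varepsilon)\}$.

### 4.3 With more groups than labels, every shift is recoverable

In the following results, expectations are over both the problem and the sample.

**Theorem 4.3.** *Assume*

1. *there are more groups than labels: $k>m$;*
2. *the Bayes rule is $\gamma$-fair, $r^*\in U$, and $q_a\in\Delta_\tau$ for all $a$;*
3. *the groups are $B$-heterogeneous on $U$.*

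*Then, for every $1\le p\le k-m$, frontier matching satisfies*

$$\big(\mathbb E\,\mathcal E(\widehat h)^p\big)^{1/p}\le C\sqrt p\,(36B)^{k/(k-m)}\,(\gamma+\delta_n),\tag{4.2}$$

*where $C$ is an absolute constant. If the Bayes rule is fair and (4.1) is run on population risks, then $R_a(\widehat h_a)=r^*$ for all $a$ almost surely.*

The theorem places no condition on $\widetilde P_{A,V}-P^*_{A,V}$. For fixed $k$, $m$ and $B$, and for $\gamma=0$, its rate $\sqrt{d/n}$ is the standard guarantee for a learner who is told the target weights. If $k\ge2m$, the factor $(36B)^{k/(k-m)}$ is at most $(36B)^2$.

The next result dispenses with Definition 4.1. In the manner of smoothed analysis [13], we take an arbitrary problem and perturb it slightly while keeping its Bayes rule fair.

Let $0<\varepsilon\le\frac12$, and draw $\lambda_{a,v}$ independently and uniformly from $[1-\varepsilon,1]$. The **$\varepsilon$-perturbed problem** has loss $r_v^*+\lambda_{a,v}(\ell-r^*_v)$ in cell $(a,v)$, and target cell probabilities proportional to $P^*(a,v)/\lambda_{a,v}$. Every risk moves by at most $\varepsilon$. The Bayes rule and its profile $r^*$ do not change.

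**Theorem 4.4.** *Let $k>m$ and $\tau>0$. Take any problem with a fair Bayes rule and base rates in $\Delta_{2\tau}$. On its $\varepsilon$-perturbation, frontier matching with $U=[0,1]^m$ satisfies the conclusions of Theorem 4.3 with $\gamma=0$ and $B=4/(\varepsilon\tau)$.*

### 4.4 With fewer groups, recovery may be impossible

**Theorem 4.5.** *For all $k,m\ge2$, there are constants $c>0$ and $B\ge1$, a compact set $U$, and a random classification problem, none depending on $n$, such that*

1. *$V=Y$, the loss is the 0–1 loss, and the loss class has finite VC dimension;*
2. *the Bayes rule is fair, it is optimal among all measurable classifiers, and $r^*\in U$;*
3. *the groups are $B$-heterogeneous on $U$;*
4. *every learner that sees $n$ examples per cell, even one that knows the law of the problem, satisfies*
$$\mathbb P\big(\mathcal E(\widehat h)\ge c\big)\ge c\,n^{-\max\{k-m,0\}/2}.$$

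*If $k\le m$, the bound also holds for learners that know the training distribution exactly.*

Thus assumption 1 of Theorem 4.3 cannot be weakened. For $k>m$, Markov's inequality and (4.2) with $p=k-m$ show that frontier matching has $\mathbb P(\mathcal E(\widehat h)\ge c)=O(n^{-(k-m)/2})$ on this problem. The exponent is therefore exact, and no learner has $p$-th moment $O(n^{-p/2})$ for any $p>k-m$.

The same problem separates frontier matching from FRM. Its risk sets are smooth at $r^*$, and its uniform training label marginal lies outside the hull of its base rates. By Proposition 3.1, FRM misses the Bayes rule with probability one for every $k$, even with infinite data.

### 4.5 Related work

The closest works are [4], [11] and Sharma and Deshpande [12]. The last extends [4] to Massart noise and to general classes whose optimal classifier is robust. All three study risk minimization under a fairness constraint, and they obtain recovery under conditions relating the bias to the target distribution. Our results differ in three ways:

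- we allow arbitrary subpopulation shifts, including those under which FRM provably fails;
- our lower bounds apply to all learners;
- we need heterogeneous groups, and unlike [4, 12] we do not allow corrupted labels.

Label shift methods [10] and their group-conditional versions [1] also handle large shifts, but they use unlabeled target data. Jiang and Nachum [8] and Zhang, Ying and Miao [14] use fairness of a latent label to correct label bias, under assumptions on the bias mechanism. Corbett-Davies et al. [6] show that common fairness constraints typically lead to Pareto dominated decisions. We use the rarity of rules that are both fair and efficient as a means of identification. The description of equalized odds through intersecting ROC regions is due to Hardt, Price and Srebro [7].

On the technical side, (3.1) resembles the anchored regression of Bahmani and Romberg [3] for random convex equations, with $\widetilde P_V$ as the anchor. Frontier matching needs no anchor, but it is not a convex program. The principle that overdetermined random systems have no accidental solutions is Bulinskaya's lemma (see [2]). Our Lemma A.1 is a quantitative relative for nonsmooth convex functions with a planted solution. The link between moments and the degree of over-identification has a linear precedent in instrumental variables [9].

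## 5 Summary and discussion

We studied whether the part of a subpopulation shift that survives a fairness constraint can be removed by other means. For heterogeneous groups, this can be guaranteed exactly when there are more groups than labels. In binary classification, three groups suffice and two do not.

The guarantee rests on the near-fairness of the target Bayes rule, which is a strong assumption when $k>m$. However, the training data can refute it. It forces the optimal value of the first problem in (4.1) to be at most $2\gamma$ plus twice the uniform sampling error.

Our results do not cover group-blind models, whose risk set is not a product over groups. In addition, (4.1) is a search in $m-1$ dimensions. This is a line search for binary labels, but we do not give an efficient algorithm for many labels.

## A Supplementary proofs

### A.1 Worst-case recovery

**Proof of Proposition 3.1.** Every feasible $r\ne r^*$ has $\langle q_a,r-r^*\rangle>0$ for all $a$. Taking convex combinations gives the first claim.

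If $\widetilde P_V$ lies outside the hull, some vector $w$ separates it strictly from the $q_a$. These are all probability vectors, so after adding a multiple of $\mathbf 1$ to $w$ we have

$$\langle\widetilde P_V,w\rangle<0<\langle q_a,w\rangle\quad\text{for all }a.$$

By smoothness, the tangent cone of $\mathcal R_a$ at $r^*$ is the half-space $\{\langle q_a,\cdot\rangle\ge0\}$, and $w$ lies in its interior. Hence $r^*+tw$ is feasible for small $t>0$, and it has smaller training risk than $r^*$. ∎

**Proof of Proposition 3.2.** *"If" direction.* Suppose the same risk sets have fair Bayes profiles $r\ne r'$ for tuples $(q_a)$ and $(q_a')$. Then $\langle q'_b,r'-r\rangle<0<\langle q_a,r'-r\rangle$ for all $a,b$, so the two hulls are disjoint.

*"Only if" direction.* If two hulls are disjoint, choose a small $w$ with $\langle q_b',w\rangle<0<\langle q_a,w\rangle$ for all $a,b$. Let $\mathcal H$ consist of the mixtures of two classifiers whose profiles in every group are $\frac12\mathbf 1$ and $\frac12\mathbf 1+w$. Both tuples then have fair Bayes rules, with different profiles.

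For $m=2$, the hulls are compact intervals. If they intersect pairwise, they have a common point, and Proposition 3.1 applies with this point as the label marginal. Conversely, recovery by one fixed procedure implies identifiability. ∎

### A.2 Near-coincidences of random convex functions

We write $\operatorname{osc}f(y)=\max_af_a(y)-\min_af_a(y)$.

**Lemma A.1.** *Let $k>m\ge2$ and $B\ge1$, and let $W\subset\mathbb R^m$ be compact with $0\in W$. Let $f_1,\dots,f_k$ be random functions on $\mathbb R^m$. Assume*

1. *each $f_a$ is convex and 1-Lipschitz for $|\cdot|_\infty$, with $f_a(0)=0$ and $f_a(y+t\mathbf 1)=f_a(y)-t$;*
2. *conditionally on $(f_b)_{b\neq a}$, for every $y\in W$ with $\|y\|>0$, the value $f_a(y)$ has density at most $B/\|y\|$.*

*Let $D(\eta)=\max\{\|y\|:y\in W,\ \operatorname{osc}f(y)\le\eta\}$. Then for all $\eta>0$,*

$$\mathbb E\,D(\eta)^{k-m}\le(36B)^k\,\eta^{k-m}.$$

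A union bound over a net would lose a logarithmic factor. We avoid this loss by using the monotonicity of chord slopes along rays.

**Proof.** Adding a multiple of $\mathbf 1$ to $y$ changes neither $\|y\|$, nor $\operatorname{osc}f(y)$, nor the density bound. We may therefore assume that $\max_vy_v+\min_vy_v=0$ on $W$. Every nonzero $y\in W$ is then $\|y\|u$ for some $u$ in

$$S=\{u:\max_vu_v=1,\ \min_vu_v=-1\}.$$

The set $S$ is a union of $m(m-1)$ cubes of dimension $m-2$ and side $2$.

For $u\in S$ and $t>0$, put $\psi_a(u,t)=f_a(tu)/t$. This function takes values in $[-1,1]$ and is 1-Lipschitz in $u$. By convexity, it is continuous and nondecreasing in $t$.

Fix an integer $i\ge0$, and set $s=2^i\eta$ and $\theta=2^{-i}$. Let $E_i$ be the event that $\operatorname{osc}f(y)\le\eta$ for some $y\in W$ with $s\le\|y\|\le2s$.

*Step 1: reduction to rays.* Divide the cubes of $S$ into $N=m(m-1)\theta^{-(m-2)}$ subcubes of side $2\theta$. Fix a subcube $Q$ with center $u$, and abbreviate $\psi_a(t)=\psi_a(u,t)$. Define the compact set

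$$T=\{t\in[s,2s]:tu'\in W\text{ for some }u'\in Q\}.$$

We may ignore subcubes for which $T$ is empty.

If $E_i$ is witnessed by $tu'$ with $u'\in Q$, then the numbers $\psi_a(t)$ differ by at most $\eta/t+2\theta\le3\theta$. They therefore all lie in one interval $I_j=[j\theta,(j+4)\theta]$, where $j$ is an integer with $|j|\le1/\theta$. There are at most $3/\theta$ such intervals.

For $t\in T$, choose $u'\in Q$ with $tu'\in W$. The variable $\psi_a(u',t)$ has conditional density at most $B$ and lies within $\theta$ of $\psi_a(t)$. Thus

$$\mathbb P\big(\psi_a(t)\in I_j\mid(f_b)_{b\ne a}\big)\le\beta:=6B\theta\qquad\text{for all }t\in T.\tag{A.1}$$

*Step 2: one ray.* Suppose that all $\psi_a(t)$ lie in $I_j$ for some $t\in T$. Let

$$t_0=\min T,\qquad t_a=\min\{t'\in T:\psi_a(t')\ge j\theta\}.$$

By monotonicity, all the $\psi_a$ already lie in $I_j$ at $\max_at_a\le t$. There are two cases.

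- If $\max_at_a=t_0$, then all $\psi_a(t_0)$ lie in $I_j$. By repeated use of (A.1), this has probability at most $\beta^k$.
- Otherwise, the maximum equals $t_a>t_0$ for some $a$. Then $\psi_a(s)<j\theta\le\psi_a(2s)$, and $\psi_b(t_a)\in I_j$ for all $b\ne a$. Since $t_a$ depends only on $f_a$, (A.1) bounds the conditional probability of the latter event given $f_a$ by $\beta^{k-1}$.

At most $1+(\psi_a(2s)-\psi_a(s))/\theta$ integers $j$ satisfy $\psi_a(s)<j\theta\le\psi_a(2s)$. Summing over $j$, the probability that $E_i$ is witnessed in $Q$ is at most

$$\beta^{k-1}\Big[18B+k+\frac1\theta\sum_a\mathbb E\big(\psi_a(u,2s)-\psi_a(u,s)\big)\Big].\tag{A.2}$$

*Step 3: summation.* Let $\bar u$ be a uniform point in a uniformly chosen cube of $S$, independent of the $f_a$. Put

$$J_i=\sum_a\mathbb E\big(\psi_a(\bar u,2^{i+1}\eta)-\psi_a(\bar u,2^i\eta)\big).$$

These terms are nonnegative and they telescope, so $\sum_iJ_i\le2k$. By the Lipschitz property in $u$, the average over the $N$ centers of the sum in (A.2) is at most $J_i+2k\theta$. Hence

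$$\mathbb P(E_i)\le m^2(6B)^{k-1}\,\theta^{k-m}\big[(18B+3k)\theta+J_i\big].$$

If $2^i\eta<D(\eta)\le2^{i+1}\eta$, then $E_i$ occurs. Therefore

$$\mathbb E\big(D(\eta)/\eta\big)^{k-m}\le1+\sum_{i\ge0}2^{(i+1)(k-m)}\,\mathbb P(E_i)\le1+2^{k-m}m^2(6B)^{k-1}(36B+8k).$$

Since $m^22^{-m}\le9/8$, $B\ge1$ and $k\ge3$, the right side is at most $(8+2k)(12B)^k\le(36B)^k$. ∎

### A.3 Upper bounds

The functions $\varphi_a$ and $\varphi_a^\tau$ are convex and 1-Lipschitz for $|\cdot|_\infty$. Both decrease by $t$ when $t\mathbf 1$ is added to their argument. If $q_a\in\Delta_\tau$, then $0\le\varphi_a^\tau(r_a^*)\le\varphi_a(r_a^*)\le0$, and so

$$-\gamma\le\varphi_a^\tau(r^*)\le\varphi_a(r^*)\le\gamma.\tag{A.3}$$

**Lemma A.2.** *Make assumptions 1 and 2 of Theorem 4.3. Suppose there are functions $f_a$, determined by the problem, that satisfy the hypotheses of Lemma A.1 conditionally on $r^*$, with $W=U-r^*$. Suppose also that*

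$$\varphi_a^\tau(r^*+y)-\gamma\le f_a(y)\le\varphi_a(r^*+y)+\gamma\quad\text{for all }y.\tag{A.4}$$

*Then the conclusions of Theorem 4.3 hold.*

**Proof.** Let $\delta=\max_{a,v}\sup_{\mathcal H}|\widehat R_{a,v}-R_{a,v}|$. The empirical frontier functions are uniformly within $\delta$ of the true ones. By (A.3), the objective in (4.1) is at most $2\gamma+2\delta$ at $r^*$, and hence also at $\widehat x$. Its population version at $\widehat x$ is then at most $2\gamma+4\delta$. By (A.4), $\operatorname{osc}f(\widehat x-r^*)\le4(\gamma+\delta)$, so

$$\|\widehat x-r^*\|\le D\big(4(\gamma+\delta)\big).$$

Choose $y\in\widehat x-r^*+\mathbb R\mathbf 1$ with $|y|_\infty=\|\widehat x-r^*\|$. The point $x+\varphi_a(x)\mathbf 1$ does not change when a multiple of $\mathbf 1$ is added to $x$. Thus, coordinatewise,

$$\begin{aligned}R_a(\widehat h_a)&\le\widehat x+\big(\varphi_a(\widehat x)+2\delta\big)\mathbf 1\\&=r^*+y+\big(\varphi_a(r^*+y)+2\delta\big)\mathbf 1\\&\le r_a^*+2\big(|y|_\infty+\gamma+\delta\big)\mathbf 1 .\end{aligned}$$

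Consequently,

$$\mathcal E(\widehat h)\le2D\big(4(\gamma+\delta)\big)+2(\gamma+\delta).\tag{A.5}$$

Given the problem, the bounded differences inequality [5] and a union bound give $\mathbb P(\delta>e_n+t)\le km\,e^{-2nt^2}$. Hence $\mathbb P(\delta>j\delta_n)\le e^{-j^2}$ for every integer $j\ge0$.

Put $K=(36B)^{k/(k-m)}$ and $\bar\delta=\gamma+\delta_n$. By Lemma A.1 and Jensen's inequality, $D(\eta)$ has $L^p$ norm at most $K\eta$ for $1\le p\le k-m$. The function $D$ depends only on the problem. Splitting according to the smallest integer $i\ge1$ with $\delta\le i\delta_n$, we get

$$\mathbb E\,\mathcal E(\widehat h)^p\le\sum_{i\ge1}e^{-(i-1)^2}\,\mathbb E\big(2D(4i\bar\delta)+2i\bar\delta\big)^p\le(10K\bar\delta)^p\sum_{i\ge1}i^pe^{-(i-1)^2}.$$

The last sum is at most $(C'\sqrt p)^p$ for an absolute constant $C'$, which proves (4.2).

Finally, letting $\eta\downarrow0$ in Lemma A.1 gives $D(0)=0$ almost surely. If $\gamma=\delta=0$, then (A.5) gives $\mathcal E(\widehat h)=0$, and uniqueness of the minimizers gives $R_a(\widehat h_a)=r^*$. ∎

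**Proof of Theorem 4.3.** Apply Lemma A.2 to $f_a(y)=\varphi_a(r^*+y)-\varphi_a(r^*)$. The density bound is Definition 4.1, and (A.4) follows from (A.3). ∎

**Proof of Theorem 4.4.** In this proof, $\mathcal R_a$ is the unperturbed risk set, while $\varphi_a$ and $\varphi_a^\tau$ refer to the perturbed problem. Let $\Lambda_a=\operatorname{diag}(\lambda_{a,1},\dots,\lambda_{a,m})$. The perturbed risk set is $r^*+\Lambda_a(\mathcal R_a-r^*)$. The perturbed base rates are proportional to $\Lambda_a^{-1}q_a$, so they lie in $\Delta_\tau$. Define

$$G_a(y)=\max_{q\in\Delta_{\tau/2}}\min_{R\in\mathcal R_a}\langle q,R-r^*-y\rangle,\qquad f_a(y)=\min\big\{t:G_a\big(\Lambda_a^{-1}(y+t\mathbf 1)\big)\le0\big\}.$$

We check the hypotheses of Lemma A.2.

*Shape.* The function $G_a$ is convex and 1-Lipschitz, and it vanishes at $0$. It decreases at rate at least $\tau/2$ in each coordinate. Hence $f_a$ is convex and coordinatewise nonincreasing, with $f_a(0)=0$ and $f_a(y+t\mathbf 1)=f_a(y)-t$. Monotonicity and the last identity imply that $f_a$ is 1-Lipschitz.

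*The inequalities (A.4).* If $t=\varphi_a(r^*+y)$, then some $R\in\mathcal R_a$ satisfies $R-r^*\le\Lambda_a^{-1}(y+t\mathbf 1)$. So $f_a(y)\le t$.

Now let $t=f_a(y)$ and $q'\in\Delta_\tau$. The probability vector proportional to $\Lambda_aq'$ lies in $\Delta_{\tau/2}$, so

$$\min_{R\in\mathcal R_a}\langle q',\Lambda_a(R-r^*)-y-t\mathbf 1\rangle\le0.$$

Maximizing over $q'$ gives $\varphi_a^\tau(r^*+y)\le t$.

*Density.* Fix $y$ with $\|y\|>0$ and an interval $[t,t+L]$. Put $w=y+t\mathbf 1$, and choose $v$ with $|w_v|\ge\|y\|$. If $f_a(y)\in[t,t+L]$, then $G_a(\Lambda_a^{-1}w)\in[0,2L]$.

With the other factors fixed, $G_a(\Lambda_a^{-1}w)$ is monotone in $\lambda_{a,v}$, with slope at least $\tau\|y\|/2$ in absolute value. The event therefore has probability at most $4L/(\varepsilon\tau\|y\|)$. The $f_a$ are independent, so this is the required conditional bound. ∎

### A.4 Lower bound

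**Proof of Theorem 4.5.** We construct frontiers containing two spherical patches that can be translated independently. We then plant the common point on one of the two patches. All constants below depend only on $k$ and $m$.

*Step 1: one group.* The feature space consists of $(0,\infty)^m$ and the atoms $z_1,\dots,z_m,z_2',\dots,z_m'$.

Let $Z_1,\dots,Z_m$ be independent with distribution function $e^{-1/t^2}$. Then $\mathbb EZ_v=\sqrt\pi$, and $\max_vq_vZ_v$ has the law of $|q|_2Z_1$. On $(0,\infty)^m$, give label $v$ the density $x_v/(2\sqrt\pi)$ with respect to the law of $Z$. This part has mass $\frac12$.

For positive base rates $q$, the optimal rule on this part is $\arg\max_vq_vx_v$, and it is unique almost everywhere. Its weighted accuracy is $|q|_2/2$. Its vector of accuracies by label is the gradient of this support function, namely $q/(2|q|_2)$.

Write $P_v(z)$ for the mass that label $v$ puts on an atom $z$, and let $\kappa=1/(20m)$. The baseline masses are:

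- $P_v(z_{v+1})=\kappa$, with indices modulo $m$;
- $P_1(z_v')=P_v(z_v')=\kappa$ for $v\ge2$;
- $P_v(z_v)$ is the remaining mass of label $v$, which is at least $0.45$.

All other masses are zero. Let $q^+\propto(2,1,\dots,1)$ and $q^-\propto(1,2,\dots,2)$. At $z_v$, the optimal prediction is $v$ under both. At $z_v'$, it is $1$ under $q^+$ and $v$ under $q^-$. These preferences are strict, so they persist under small changes of the base rates and of the nonzero masses.

For $\sigma\in\{+,-\}$ and $q$ near $q^\sigma$, the unique Bayes profile is therefore $b^\sigma-q/(2|q|_2)$, where

$$\begin{aligned}b_1^+&=1-P_1(z_1)-\textstyle\sum_{v\ge2}P_1(z_v'),&\qquad b_v^+&=1-P_v(z_v)&&(v\ge2),\\ b_1^-&=1-P_1(z_1),&b_v^-&=1-P_v(z_v)-P_v(z'_v)&&(v\ge2).\end{aligned}$$

We let $2m$ parameters vary: the $P_v(z_v)$, the $P_v(z'_v)$ for $v\ge2$, and a common value of the $P_1(z_v')$. The masses $P_v(z_{v+1})$ restore the normalization. The map from these parameters to $(b^+,b^-)$ is an affine bijection. We may thus parametrize the group by $(b^+,b^-)$ near its baseline value $(\bar b^+,\bar b^-)$.

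Let $\mathcal H$ consist of the mixtures of rules that are arbitrary on the atoms and equal $\arg\max_vq_vx_v$ elsewhere, for some $q\in\Delta_0$. The underlying loss class has finite VC dimension, and $\mathcal H$ contains all the Bayes rules above.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For $|\Pi x|_2<\frac12$, define

$$\omega(x)=-\frac1m\sum_vx_v-\sqrt{\frac{1/4-|\Pi x|_2^2}{m}} .$$

The point $x+\omega(x)\mathbf 1$ lies on the sphere of radius $\frac12$ about the origin, and $\omega$ is strongly convex along $\mathbf 1^\perp$. Put $s^\sigma=-q^\sigma/(2|q^\sigma|_2)$ and $\bar r^\sigma=\bar b^\sigma+s^\sigma$.

For $x$ near $\bar r^\sigma$, the point $x+\omega(x-b^\sigma)\mathbf 1$ is a Bayes profile for base rates near $q^\sigma$. The frontier function vanishes at Bayes profiles, so

$$\varphi(x)=\omega(x-b^\sigma)\quad\text{for }x\text{ near }\bar r^\sigma.\tag{A.6}$$

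In particular, the risk set is smooth along both patches.

*Step 2: the random problem.* Fix a small $\rho>0$. Let $U^\sigma$ be the closed ball of radius $\rho$ about $\bar r^\sigma$, and let $U=U^+\cup U^-$. The two balls are disjoint, because $\bar r^+_1<\bar r^-_1$. The target gives equal weight to all groups, and the rest of the problem is drawn as follows.

1. Draw a uniform sign $\sigma$, and draw $r^*$ uniformly from $U^\sigma$.
2. For each $a$ independently, draw $\zeta_a$ uniformly from the ball of radius $\rho$ about $\Pi s^\sigma$ in $\mathbf 1^\perp$. Set $s_a=\zeta_a+\omega(\zeta_a)\mathbf 1$, $q_a\propto-s_a$ and $b_a^\sigma=r^*-s_a$.
3. For each $a$ independently, draw $b_a^{-\sigma}$ uniformly from $\mathcal B^{-\sigma}$.

Here $\mathcal B^\pm$ is the ball of radius $L\rho$ about $\bar b^\pm$. We choose $L$, independently of $\rho$, so that the values in item 2 lie within $L\rho/2$ of $\bar b^\sigma$. For small $\rho$, Step 1 applies, and $r^*$ is the unique Bayes profile of every group. This proves claims 1 and 2.

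To prove claim 3, condition on $r^*$, which determines $\sigma$. The groups are then independent, and $\varphi_a(r^*)=0$. Let $x\in U$ and $y=x-r^*$.

- If $x\in U^\sigma$, then (A.6) gives $\varphi_a(x)=\omega(\zeta_a+y)-\omega(\zeta_a)$. By strong convexity, its derivative in $\zeta_a$ in the direction $\Pi y/|\Pi y|_2$ is at least a constant times $|\Pi y|_2\ge\|y\|$. By Fubini's theorem, its density is $O(1/\|y\|)$.
- If $x\in U^{-\sigma}$, then $\varphi_a(x)=\omega(x-b_a^{-\sigma})$. This increases by $t$ when $t\mathbf 1$ is added to $b_a^{-\sigma}$, so its density is $O(1)$. This suffices because $\|y\|\le1$.

*Step 3: a coupling.* Let $\mu^\sigma$ be the law of the array $(b_a^\sigma)_{a\le k}$ when the sign is $\sigma$. Let $\nu^\sigma$ be the uniform law on $(\mathcal B^\sigma)^k$. The full parameter array has law $\mu^+\otimes\nu^-$ when the sign is $+$, and $\nu^+\otimes\mu^-$ when it is $-$. Put $j=\max\{k-m,0\}$.

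We claim that for each $\sigma$ and all small $\eta>0$, there are random arrays $C^\sigma$ and $\widetilde C^\sigma$ with

$$|C^\sigma-\widetilde C^\sigma|_\infty\le\eta,\qquad\operatorname{law}(C^\sigma)\le M\mu^\sigma,\qquad\operatorname{law}(\widetilde C^\sigma)\le M\eta^{-j}\nu^\sigma,\tag{A.7}$$

where $M$ does not depend on $\eta$. Moreover, $C^\sigma=\widetilde C^\sigma$ if $k\le m$.

Suppose first that $k\ge m$. Consider the map

$$(r^*,\zeta_1,\dots,\zeta_m)\mapsto(r^*-s_a)_{a\le m}$$

between spaces of dimension $m^2$. If $(\dot r,\dot\zeta)$ lies in the kernel of its derivative, then $\dot r$ is tangent to the sphere at each $s_a$. That is, $\langle\dot r,s_a\rangle=0$ for all $a\le m$. When $s_1,\dots,s_m$ are linearly independent, this forces $\dot r=0$, and then $\dot\zeta=0$.

Every open patch of the sphere contains a linearly independent $m$-tuple. By the inverse function theorem, there is an open set $O$ of positive probability on which the map is injective and has Jacobian bounded away from zero.

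Let $C^\sigma$ be the array $(r^*-s_a)_{a\le k}$ conditioned on $O$. Its law is at most $\mu^\sigma/\mathbb P(O)$, and its first $m$ entries have a bounded joint density. Obtain $\widetilde C^\sigma$ by adding $t_a\mathbf 1$ to each entry with $a>m$, where the $t_a$ are independent and uniform on $[0,\eta]$.

The first $m$ entries determine $r^*$. Given them, the remaining entries $r^*-\zeta_a+(t_a-\omega(\zeta_a))\mathbf 1$ are independent. Each has density $O(1/\eta)$, because it is an injective function of $(\zeta_a,t_a)$ with constant Jacobian. For small $\eta$, all entries stay in $\mathcal B^\sigma$. This proves (A.7) for $k\ge m$. If $k<m$, we use the construction for $m$ groups and discard the extra entries.

*Step 4: testing.* We conclude by Le Cam's method. Take the couplings for the two signs to be independent, and set

$$\Theta_+=(C^+,\widetilde C^-),\qquad\Theta_-=(\widetilde C^+,C^-).$$

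These arrays are within $\eta$ of each other. The law of $\Theta_\sigma$ is at most $M^2\eta^{-j}$ times the law of the parameter array under the sign $\sigma$.

Let $\mathbb P_\Theta$ be the law of the training sample under the array $\Theta$. The nonzero atom masses are bounded below and are affine in $\Theta$, and the continuous part is fixed. Hence $\mathrm{KL}(\mathbb P_{\Theta_+}\,\|\,\mathbb P_{\Theta_-})=O(n\eta^2)$. We take $\eta=c_0/\sqrt n$ with $c_0$ small, so that the total variation distance is at most $\frac12$ by Pinsker's inequality.

Given a learner, let $\widehat\sigma=+$ if its probability of predicting $1$ at $z_2'$, averaged over the groups, is at least $\frac12$. Otherwise let $\widehat\sigma=-$. The preference at $z_2'$ is uniformly strict, so $\widehat\sigma\ne\sigma$ implies $\mathcal E(\widehat h)\ge c_1$ for a constant $c_1>0$. Finally,

$$\mathbb P(\widehat\sigma\ne\sigma)\ge\frac{\eta^j}{2M^2}\,\mathbb E\big[\mathbb P_{\Theta_+}(\widehat\sigma=-)+\mathbb P_{\Theta_-}(\widehat\sigma=+)\big]\ge\frac{\eta^j}{4M^2}=\frac{c_0^j}{4M^2}\,n^{-j/2}.$$

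This proves claim 4. If $k\le m$, then $\Theta_+=\Theta_-$, so the same argument applies to a learner that is given the parameter array itself. ∎
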